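# A short proof of the oracle property of the one-step MLLQA estimator in nonconcave penalized regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The one-step MLLQA estimator of Sidi Zakari, Mkhadri and N'Guessan minimizes a quadratic loss plus weighted $\ell_1$ and $\ell_2$ penalties. Its oracle property was obtained by epiconvergence. We show that, after a negligible shift of the initial estimator, the whole penalty is minimal at the true parameter. The estimator therefore fits at least as well as the true parameter, and both sparsity and asymptotic normality follow from one stationarity equation. The proof needs no limit criterion, no preliminary rate of convergence and no auxiliary oracle estimator. It covers linear and generalized linear models under the original assumptions.

**RÉSUMÉ.** Nous donnons une preuve courte de la propriété oracle de l'estimateur MLLQA à un pas, sous les hypothèses d'origine. Après une translation négligeable de l'estimateur initial, la pénalité est minimale au vrai paramètre. La parcimonie et la normalité asymptotique découlent alors d'une seule équation de stationnarité.

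**KEYWORDS:** Variable selection, oracle property, SCAD penalty, one-step estimator, MLLQA.

**MOTS-CLÉS :** Sélection de variables, propriété oracle, pénalité SCAD, estimateur à un pas, MLLQA.

## 1. Introduction

In a sparse regression model, only the coefficients in an unknown set $\mathcal A$ are nonzero. An estimator has the oracle property of Fan and Li [4] if it discards the other variables with probability tending to one, and estimates the nonzero coefficients as efficiently as if $\mathcal A$ were known. Zou and Li [13] showed that one step of the local linear approximation (LLA) of the SCAD penalty achieves this. To handle correlated predictors, Sidi Zakari, Mkhadri and N'Guessan [8] added a weighted ridge term, which gives the mixture of local linear and quadratic approximations (MLLQA). Their main statistical result, Theorem 4.2 of [8], is the oracle property of the one-step MLLQA estimator. Their Theorem 4.1 is its version for linear models.

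Results of this kind are usually proved in one of three ways. The proof in [8], the only one we know for MLLQA, follows Knight and Fu [7] and Zou and Li [13]. It computes the limits of four terms of a rescaled criterion and passes to the minimizers by epiconvergence. However, this relies on an argmin theorem for random convex functions whose limit takes the value $+\infty$, and exact sparsity still needs a separate argument.

A second approach, used by Zou and Zhang [14] and by Fan, Xue and Zou [5], introduces an estimator restricted to $\mathcal A$. One analyzes this second estimator, bounds the gradient of the loss at it, and certifies that it is the solution of the full problem.

A third approach starts by proving root-$n$ consistency, as in Fan and Li [4] and Wang and Leng [11]. The work closest to ours is the elementary version of Suzuki and Yoshida [9, Theorems 1–3]. They compare the criterion at the estimator and at the true parameter, bound the difference of the penalties, and obtain the rate from eigenvalue bounds and a quadratic inequality. Stationarity then gives sparsity and, once the estimates on $\mathcal A$ are known to be nonzero, normality. De Gregorio et al. [2] obtain such results with an additional small deterministic ridge term. None of these theorems covers MLLQA as stated, since its ridge weights are random and diverge outside $\mathcal A$.

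In this paper, we shorten the third approach by removing its first stage. We recenter the ridge term at the true parameter and absorb its linear part into the loss. The true parameter then pays no penalty, so the residual of the estimator is at most the residual of the true parameter. This bounds the gradient at once, and the diverging ridge weights enter only through their sign. The comparison with the true parameter is the familiar basic inequality [1], and our use of stationarity is that of [4, 9, 11]. Excluding a variable by a bound on the residual is the idea of safe feature elimination [3]. Our contribution is the recentering, which makes these steps sufficient.

In Section 2, we define the estimator. In Section 3, we state and prove its oracle property. Section 4 concludes.

## 2. Penalized likelihood and the MLLQA approximation

In this Section, we fix the class of penalties and the criterion to be minimized.

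### 2.1. Concave penalties

Let $\ell(\beta)$ be the log-likelihood of $n$ observations, where $\beta\in\mathbb R^p$ and $p$ is fixed, as in the theorems of [8]. The true parameter is $\beta_0$, and $\mathcal A=\{j:\beta_{0j}\neq0\}$. Subscripts $\mathcal A$ and $\mathcal A^c$ denote subvectors and submatrices. The penalized log-likelihood is
$$P\ell(\beta)=\ell(\beta)-n\sum_{j=1}^pJ_\lambda(|\beta_j|).$$
We assume only that $J'_\lambda\ge0$ and that, for some constants $a,c>0$,
$$J'_\lambda(t)\ge c\lambda\quad\text{for }0\le t\le c\lambda,\qquad J'_\lambda(t)=0\quad\text{for }t\ge a\lambda, \tag{1}$$
where the right derivative is used at $0$. These conditions are taken from [5]. The SCAD penalty used in [8] has $J'_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ with $a=3.7$, and satisfies (1) with $c=1$. The MCP [12] has $J'_\lambda(t)=(\lambda-t/a)_+$, and satisfies (1) with $c=a/(a+1)$.

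### 2.2. The one-step estimator

Given an initial estimator $\beta^{(0)}$ and a perturbation $\tau_0>0$ in the spirit of Hunter and Li [6], put
$$w_j=J'_\lambda(|\beta_j^{(0)}|),\qquad q_j=\frac{w_j+\tau_0}{|\beta_j^{(0)}|+\tau_0},\qquad Q=\operatorname{diag}(q_1,\dots,q_p).$$
Both $\lambda=\lambda_n$ and $\tau_0$ depend on $n$. For a symmetric positive definite matrix $H$, write $\|x\|_H^2=x^tHx$. The one-step MLLQA estimator is
$$\hat\beta=\operatorname*{argmin}_\beta\Big\{\frac n2\|\beta-\beta^{(0)}\|_H^2+n\sum_{j=1}^pw_j|\beta_j|+\frac n2\sum_{j=1}^pq_j\beta_j^2\Big\}, \tag{2}$$
where $H$ is the normalized Hessian of the loss, specified below. The criterion is coercive and strictly convex, so $\hat\beta$ is well defined. On samples where $H$ is not positive definite, $\hat\beta$ may be defined arbitrarily.

REMARK. — Theorems 3.1 and 3.2 of [8] concern the fully iterated algorithm, and play no role here. Their conclusions, ascent of $P\ell$ and convergence to a stationary point, can fail for the iteration (9) printed there. Take $p=1$, $\ell(\beta)=-\frac n2(\beta-\frac32)^2$ and SCAD with $\lambda=1$. Then $P\ell$ is strictly concave, with its only stationary point at $\frac12$. From any point of $[0,1]$ we have $w=1$ and $q\ge1$, so the next iterate is $1/(2+2q)\in(0,\frac14]$. Started at $\frac12$, the iteration thus lowers $P\ell$ and stays in $(0,\frac14]$.

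## 3. Oracle property of the one-step MLLQA estimator

In this Section, we state the two oracle theorems of [8] and prove them together. The model enters only through the condition
$$H\to_PC,\qquad\sqrt n(\beta^{(0)}-\beta_0)\to_DN(0,\sigma^2C^{-1}), \tag{3}$$
where $C$ is a fixed positive definite matrix.

### 3.1. Linear models

Let $X$ have fixed rows $x_1^t,\dots,x_n^t$. (For a random design independent of the errors, condition on the design.) The assumptions of [8] are:

(A.1) $y_i=x_i^t\beta_0+\epsilon_i$, with i.i.d. errors of mean $0$ and variance $\sigma^2$;

(A.2) $n^{-1}X^tX\to C$, with $C$ positive definite.

Take $H=n^{-1}X^tX$ and let $\beta^{(0)}$ be the least squares estimator. The first term of (2) equals $\frac12\|y-X\beta\|^2$ up to a constant, so (2) is the estimator (13) of [8].

**Theorem 3.1** ([8, Theorem 4.1]). *Assume (1), (A.1) and (A.2). If $\lambda_n\to0$, $\sqrt n\lambda_n\to\infty$ and $\sqrt n\tau_0\to0$, then:*

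*(a) Sparsity: $P(\hat\beta_{\mathcal A^c}=0)\to1$.*

*(b) Asymptotic normality: $\sqrt n(\hat\beta-\beta_0)_{\mathcal A}\to_DN\big(0,\sigma^2(C_{\mathcal{AA}})^{-1}\big)$.*

Here (3) is the classical limit theorem for least squares, which we recall for completeness. Since $n^{-1}\sum_{i\le n}\|x_i\|^2$ converges, we have $\|x_n\|^2/n\to0$, and hence $m_n=\max_{i\le n}\|x_i\|/\sqrt n\to0$. For $\delta>0$, the Lindeberg sum of the vectors $x_i\epsilon_i/\sqrt n$ is at most
$$\operatorname{tr}(H)\,E\big[\epsilon_1^2\,\mathbf 1(m_n|\epsilon_1|>\delta)\big]\to0.$$
The Lindeberg–Feller theorem [10] gives $X^t\epsilon/\sqrt n\to_DN(0,\sigma^2C)$. As $\sqrt n(\beta^{(0)}-\beta_0)=H^{-1}X^t\epsilon/\sqrt n$, condition (3) follows.

### 3.2. Generalized linear models

Let $\beta^{(0)}$ be the maximum likelihood estimator and $H=-n^{-1}\nabla^2\ell(\beta^{(0)})$, so that (2) is the estimator (16) of [8]. Let $I(\beta_0)$ be the nonsingular Fisher information, and let $I_1=I(\beta_0)_{\mathcal{AA}}$ be the information in the true submodel. The assumptions of [8] are
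$$H\to_PI(\beta_0),\qquad\sqrt n(\beta^{(0)}-\beta_0)\to_DN\big(0,I(\beta_0)^{-1}\big). \tag{4}$$
This is (3) with $C=I(\beta_0)$ and $\sigma^2=1$.

**Theorem 3.2** ([8, Theorem 4.2]). *Assume (1) and (4). If $\lambda_n\to0$, $\sqrt n\lambda_n\to\infty$ and $\sqrt n\tau_0\to0$, then:*

*(a) Sparsity: $P(\hat\beta_{\mathcal A^c}=0)\to1$.*

*(b) Asymptotic normality: $\sqrt n(\hat\beta-\beta_0)_{\mathcal A}\to_DN(0,I_1^{-1})$.*

**Proof of Theorems 3.1 and 3.2.** By (3), the ratio $|\beta_j^{(0)}|/\lambda_n$ tends in probability to $\infty$ for $j\in\mathcal A$ and to $0$ for $j\notin\mathcal A$. By (1), we may therefore work on an event of probability tending to one on which $H$ is positive definite and
$$w_j=0\quad(j\in\mathcal A),\qquad w_j\ge c\lambda_n\quad(j\notin\mathcal A).$$
For $j\in\mathcal A$ we then have $\sqrt n\,q_j\le\sqrt n\tau_0/|\beta_j^{(0)}|\to_P0$. Since $\beta_0$ vanishes outside $\mathcal A$, this gives $\sqrt n\,Q\beta_0\to_P0$, and so
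$$e:=\sqrt n\,\big(\beta^{(0)}-\beta_0-H^{-1}Q\beta_0\big)\to_DN(0,\sigma^2C^{-1}).$$

Substitute $\beta=\beta_0+v/\sqrt n$ in (2), and note that $w_j\beta_{0j}=0$ for every $j$. The cross term $\sqrt n\,v^tQ\beta_0$ of the ridge penalty is absorbed by the definition of $e$. Up to a constant, the criterion becomes
$$K(v)=\tfrac12\|e-v\|_H^2+\sum_{j=1}^p\Big(\sqrt n\,w_j|v_j|+\tfrac12q_jv_j^2\Big),$$
with minimizer $u=\sqrt n(\hat\beta-\beta_0)$. The sum is nonnegative and vanishes at $v=0$, so $K(u)\le K(0)$ gives
$$\|e-u\|_H\le\|e\|_H. \tag{5}$$
If $u_j\ne0$ or $w_j=0$, the $j$th partial derivative of $K$ exists at $u$ and must vanish:
$$[H(e-u)]_j=\sqrt n\,w_j\operatorname{sgn}(u_j)+q_ju_j. \tag{6}$$

(a) Suppose that $j\notin\mathcal A$ and $u_j\ne0$. The two terms on the right of (6) have the same sign. The Cauchy–Schwarz inequality for $\|\cdot\|_H$ and (5) then yield
$$c\sqrt n\lambda_n\le\big|[H(e-u)]_j\big|\le H_{jj}^{1/2}\,\|e\|_H.$$
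The left side tends to infinity and the right side is $O_P(1)$. Hence $P(u_j\neq0)\to0$ for each of the finitely many $j\notin\mathcal A$.

(b) When $u_{\mathcal A^c}=0$, the equations (6) for $j\in\mathcal A$ read
$$(H_{\mathcal{AA}}+Q_{\mathcal{AA}})\,u_{\mathcal A}=(He)_{\mathcal A}.$$
The matrix tends in probability to $C_{\mathcal{AA}}$, and the right side tends in law to $N(0,\sigma^2C_{\mathcal{AA}})$. By (a) and Slutsky's lemma, $u_{\mathcal A}\to_DN\big(0,\sigma^2(C_{\mathcal{AA}})^{-1}\big)$. ■

REMARK. — The proof also explains the condition on $\tau_0$. If $\sqrt n\tau_0\to\gamma\in(0,\infty)$, then $Q_{\mathcal{AA}}\to_P0$ still holds, but $\sqrt n\,Q\beta_0\to_P\gamma\operatorname{sgn}(\beta_0)$. Only the limiting mean of $e$ changes. Sparsity persists, while the limit in (b) acquires the mean $-\gamma(C_{\mathcal{AA}})^{-1}\operatorname{sgn}(\beta_0)_{\mathcal A}$. When $\mathcal A$ is nonempty, the condition $\tau_0=o(n^{-1/2})$ therefore cannot be relaxed to $\tau_0=O(n^{-1/2})$.

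## 4. Conclusion

We have proved the oracle property of the one-step MLLQA estimator under the assumptions of [8], for every penalty satisfying (1). Once the criterion is recentered, the argument consists of the comparison (5) and the equation (6). It replaces the epiconvergence argument of [8, 13] by the Cauchy–Schwarz inequality and Slutsky's lemma. Unlike [5, 14], it constructs no second estimator and verifies no sufficient condition for optimality. Unlike [9], it needs no bound on a difference of penalties, no eigenvalue estimate for a preliminary rate, and no proof that the estimates on $\mathcal A$ avoid zero.
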